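# Forward Backward Stepwise Regression under Gaussian Noise: A Sharp $2^{\Theta(\sqrt d)}$ Bound on the Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward backward stepwise regression is the usual inexpensive substitute for best subset selection, for one task or for many tasks with a shared support. However, the standard bound on its number of steps applies only when a margin separates the forward and backward tests. Slow instances of local search depend on near ties, so one expects noise in the responses to rule them out. In this paper we show that it does not. We construct correctly specified Gaussian linear models, with $d$ weakly correlated features and moderate signal strength, on which stepwise regression takes $2^{\Omega(\sqrt d)}$ steps with high probability. This holds for BIC with a single task, and for Mallows' $C_p$ with $O(\log d)$ tasks. We also prove a matching upper bound. Moreover, predicting whether a given feature will be selected is PSPACE-hard, even when the answer is the same for almost every draw of the noise. The construction makes the algorithm measure the noise through its own comparisons and then cancel it.

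## 1 INTRODUCTION

Stepwise regression (Efroymson, 1960) is among the oldest and most widely used methods of feature selection. It adds or deletes one feature at a time, for as long as this improves a criterion such as $C_p$ (Mallows, 1973) or BIC (Schwarz, 1978). Its appeal is computational, since best subset selection is NP-hard (Natarajan, 1995) and hard to approximate (Foster et al., 2015). Forward backward methods also have strong statistical guarantees. These were proved for least squares by Zhang (2011), for smooth convex losses by Jalali et al. (2011) and Liu et al. (2014), and for multi-task learning by Tian et al. (2016).

However, much less is known about their running time. A deleted feature can return, so a small final model does not imply a short run. Miller (1996) proved that Efroymson's procedure terminates. The termination theorems of Liu et al. (2014) and Tian et al. (2016) bound the size of the selected set. The number of steps is controlled by an argument of Zhang (2011): if a backward step may undo only half of a forward step, then this number is polynomial in the signal-to-noise ratio. Stepwise search on $C_p$ or BIC has no such margin.

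The natural hope is that noise supplies the margin. Many iterative methods are exponential in the worst case and fast on perturbed data. Examples are the simplex method (Spielman and Teng, 2004), $k$-means (Arthur et al., 2011), local search for Max-Cut (Etscheid and Röglin, 2017; Angel et al., 2017), and the Lasso path (Mairal and Yu, 2012; Li and Singer, 2018). In regression a perturbation is already part of the model. We therefore ask how long stepwise regression can run when the data really come from a Gaussian linear model.

In this paper we show that the answer is $2^{\Theta(\sqrt d)}$. Without noise it is $2^{\Theta(d)}$, so the effect of noise is to take the square root of the exponent. The lower bound holds with high probability, from the empty model, with textbook penalties at the true noise level, and for both classical rules for choosing the next move. The upper bound holds for every rule. We further show that stepwise regression can carry out any polynomial-space computation on noisy data. Its typical output is thus PSPACE-hard to predict, whereas the subset selection problem that it approximates lies in NP.

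Section 2 describes the model and the algorithm. Section 3 states the results and compares them with earlier work, Section 4 outlines the construction, and Section 5 concludes. The proofs are in the appendices.

**Notation** We write $[d]=\{1,\dots,d\}$, $\triangle$ for symmetric difference, and $\|\cdot\|_F$ for the Frobenius norm. The principal submatrix of $\mathbf G$ indexed by $F$ is $\mathbf G_{FF}$. The letters $c,C,C'$ denote positive absolute constants.

## 2 THE STEPWISE METHOD

### 2.1 THE MODEL AND CRITERION

We observe $m\ge1$ regression tasks
$$\mathbf y^{(i)}=\mathbf X^{(i)}\boldsymbol\theta_i^*+\boldsymbol\xi^{(i)},\qquad i=1,\dots,m.$$
The designs $\mathbf X^{(i)}\in\mathbb R^{n\times d}$ are fixed and have columns of norm at most $\sqrt n$. The vectors $\boldsymbol\xi^{(i)}\sim N(0,\sigma^2\mathbf I)$ are independent, and $\boldsymbol\Theta^*=[\boldsymbol\theta_1^*,\dots,\boldsymbol\theta_m^*]$.

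For $F\subseteq[d]$, let $R(F)$ be the residual sum of squares, added over the tasks, after least squares on the features in $F$. The criterion is
$$Q(F)=R(F)+\lambda|F|,\qquad\lambda>0 .$$
This is the penalized form of the row-sparse estimator of Tian et al. (2016). Mallows' $C_p$, which is AIC with known variance, has $\lambda=2m\sigma^2$. BIC with known variance has $\lambda=m\sigma^2\log n$.

### 2.2 THE ALGORITHM

A *move* replaces $F$ by $F\triangle\{j\}$. Its *gain* is the resulting decrease of $Q$, and it is *improving* if its gain is positive.

**Algorithm 1** Stepwise Regression

1. Set $F=\emptyset$.
2. While some move is improving, make the move prescribed by the rule in use:
   - **Rule S:** a move of largest gain.
   - **Rule E:** a deletion of largest gain if some deletion is improving, and otherwise an addition of largest gain.
3. Output $F$.

Rule S is the rule of the function `step` in R and of Single Best Replacement (Soussen et al., 2011). Rule E is Efroymson's, with a fixed variance and equal thresholds for entry and removal. Like the algorithm of Tian et al. (2016), it follows each forward step by a backward loop. Arithmetic is exact, ties are broken arbitrarily, and $T$ denotes the number of moves.

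## 3 MAIN THEORETICAL RESULTS

**Definition 3.1** (Sparse Eigenvalue)**.** $\rho_-(s)$ is the minimum of $\|\mathbf X^{(i)}\mathbf u\|_2^2/n$ over all tasks $i$ and all unit vectors $\mathbf u$ with at most $s$ nonzero entries.

We first show how much the noise helps. Let $\Gamma=R(\emptyset)-R([d])$ be the explained sum of squares.

**Theorem 3.2.** Let $1\le s\le d$ and $q=\lceil\sqrt{s\log_2(ed/s)}\,\rceil$, and suppose that $\rho=\rho_-(s+q)>0$. With probability at least $1-2^{-q^2}$, every sequence of improving moves that starts at $\emptyset$ and visits only sets of size at most $s$ has length at most
$$2^q+2^{6q}\,\frac{d^2\,\Gamma}{\rho\,\sigma^2}.\tag{3.1}$$

For $s=d$ we have $q=O(\sqrt d)$. Our main result shows that this exponent is attained.

**Theorem 3.3.** Fix either rule. Let $n\ge d\ge C$, $m\ge1$, $0<\eta\le10^{-9}$ and
$$\lambda\ge\sigma^2\max\{2m,\;C\eta^{-2}\log d\}.\tag{3.2}$$
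There are a design $\mathbf X$, common to all tasks, and a parameter matrix $\boldsymbol\Theta^*$ with the following properties.

1. The matrix $\mathbf X^\top\mathbf X/n$ has unit diagonal, off-diagonal entries of absolute value at most $13\eta$, and eigenvalues in $[1-460\eta,\;1+C\eta\sqrt d\,]$.
2. $\|\mathbf X\boldsymbol\Theta^*\|_F^2\le2d\lambda$.
3. With probability at least $1-d^{-2}$, Algorithm 1 makes $T\ge2^{c\sqrt d}$ moves. On the same event, this remains true if it is run with any penalty $\widehat\lambda$ such that $|\widehat\lambda/\lambda-1|\le c\eta$.

**Corollary 3.4.** Let $n\ge d\ge C'$, and let $\lambda\le2^{\sqrt d}\sigma^2$ satisfy (3.2) with $\eta=10^{-9}$. Consider all models with $\rho_-(d)\ge2^{-\sqrt d}$ and $\sum_i\|\mathbf X^{(i)}\boldsymbol\theta_i^*\|_2^2\le4^{\sqrt d}\sigma^2$. Under either rule, the largest median of $T$ over these models is $2^{\Theta(\sqrt d)}$.

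One might try to reach the same output by a faster route. The next theorem rules this out unless PSPACE is easy.

**Theorem 3.5.** Fix either rule, and let $m=1$, $\sigma=1$ and $\lambda=\log n$. Suppose that we are given a rational design with $\rho_-(d)\ge0.99$, a rational vector $\boldsymbol\theta^*$ and a feature $j$. It is PSPACE-hard to distinguish the case in which Algorithm 1 selects $j$ with probability at least $0.99$ from the case in which it does so with probability at most $0.01$.

Hence, unless $\mathrm{BPP}=\mathrm{PSPACE}$, no polynomial-time procedure that is given the true model can sample the selected set to within total variation distance $1/4$.

### 3.1 RESULTS FOR STANDARD PENALTIES

**Corollary 3.6.** Let $n\ge d\ge C'$. In each of the following cases there is a model with $\rho_-(d)\ge0.99$ on which $T\ge2^{c\sqrt d}$ with probability at least $1-2d^{-2}$.

1. The penalty is BIC and $m\log n\ge C'\log d$. In particular, one task with polynomially many observations suffices.
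2. The penalty is $C_p$ and $m\ge C'\log d$.
3. The penalty is $C_p$ and $m\ge C'\delta^{-2}d\log d$ for some $\delta\in(0,1)$. In this case all eigenvalues of $\mathbf X^\top\mathbf X/n$ can be placed in $[1-\delta,1+\delta]$.

If $n\ge2d$, the same holds when $\sigma^2$ in the penalty is replaced by the full-model estimate $R([d])/(m(n-d))$.

**Remark 3.7.** The lower bound carries over to the sparse high-dimensional setting. Assume (3.2), and apply Theorem 3.3 with $s^*$ features, where $C\le s^*<n$. Append $d-s^*$ columns with zero coefficients that are orthogonal to the first $s^*$ and otherwise arbitrary. Until one of them is selected, each would lower $R$ by a fixed amount, which is at most $\sigma^2$ times a $\chi^2_m$ variable. With probability at least $1-d^{-2}$, all these amounts are below $\sigma^2(1.5m+12\log d)\le\lambda$. The new columns are then never selected, and $T\ge2^{c\sqrt{s^*}}$ on the event of Theorem 3.3.

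**Remark 3.8.** The algorithms of Zhang (2011) and Tian et al. (2016) are not subject to Theorem 3.3, because of the factor $1/2$ in their backward test. Similarly, requiring a gain of at least $\gamma$ from every move gives $T\le\Gamma/\gamma$. Theorem 3.3 shows that such a safeguard is needed. Noise, moderate signal strength and a nearly orthonormal design together do not replace it.

**Remark 3.9.** Without noise, exponential paths and PSPACE-hardness are classical for quadratic local search (Schäffer and Yannakakis, 1991; see also Papp, 2007). Our counter uses the geometric weights that are standard in that literature. On its own it gives a response vector with $T=2^{\Omega(d)}$ (Remark B.7). By Theorem 3.2, such instances do not survive noise.

**Remark 3.10.** The closest earlier result is due to Michel and Scott (2024). They show that 3-FLIP for Max-Cut with random weights on $d$ vertices can admit executions of length $2^{\Omega(\sqrt d)}$. The idea of tuning each of $K$ counter variables with $O(K)$ auxiliary variables appears there. Their tuning is chosen by an adversary who sees the weights and selects the moves, and they note that the greedy rule avoids their long execution. In Theorem 3.3 the rule is fixed, it changes one variable at a time, and it must find the tuning itself. The perturbation models also differ. The Max-Cut literature perturbs all edge weights and Li and Singer (2018) perturb the design, while here only the responses are random.

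## 4 OUTLINE OF THE CONSTRUCTION

Suppose that the features are weakly correlated and that each is close to the threshold for entry. Then $-Q$ is approximately a quadratic function of the indicator vector of $F$. Each feature has a *bias*, which measures its distance from the threshold. Each pair has a *coupling*, which is proportional to minus their correlation. The noise perturbs the biases additively, but it perturbs the couplings only multiplicatively.

The design has two parts. The *core* has $O(K)$ features and counts to $2^K$. It tolerates relative errors in its couplings, but its biases must be correct to $O(K)$ bits. The *controller* runs first and has margins too wide for the noise to affect. It determines each bias of the core by binary search, and corrects it by permanently selecting features with suitably small couplings. Each bit costs $O(1)$ features, so $d=O(K^2)$.

Under Rule S this search is not straightforward. A move of tiny gain is made only when no better move exists, so the controller must pause to observe it. If that gain turns out to be negative, the algorithm stops. We therefore give each core feature a partner and let two improving moves race. A race between two additions reveals the sign of the difference of the two biases. A race between an addition and a deletion reveals the sign of their sum. Together they locate both.

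## 5 CONCLUSIONS AND FUTURE WORK

We determined the worst-case number of steps of stepwise regression under Gaussian noise, up to a constant in the exponent, and showed that its typical output is PSPACE-hard to predict. The constants are very large and the designs are artificial. The results limit what can be proved under standard assumptions, and do not describe typical data.

Three cases remain open: $C_p$ with a single task, the criterion $n\log R(F)+\lambda|F|$ that re-estimates the variance at every step, and designs that are themselves randomly perturbed.

## A PROOF OF THEOREM 3.2

The argument combines a union bound over linearly independent gains, as in Etscheid and Röglin (2017), with a pigeonhole step like that of Li and Singer (2018).

A *pattern* consists of a set $A$ with $|A|\le s$, distinct features $j_1,\dots,j_q$, and sets $B_1,\dots,B_q$ with $B_r\triangle A\subseteq\{j_1,\dots,j_{r-1}\}$. There are at most $(ed/s)^s d^q\,2^{q^2/2}\le d^q2^{3q^2/2}$ patterns. Put $\varepsilon=\rho\sigma^2d^{-2}2^{-5q}$. Call a pattern *flat* if, for every $r$, the move of $j_r$ from $B_r$ has gain in $[0,\varepsilon]$.

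Fix a pattern and condition on all tasks but the first. Columns now refer to $\mathbf X^{(1)}$. Given $r$, let $\mathbf x$ be column $j_r$, let $\widetilde{\mathbf x}$ be its component orthogonal to the columns in $B_r\setminus\{j_r\}$, and let $\mathbf w$ be its component orthogonal to all other columns in $A\cup\{j_1,\dots,j_q\}$. Then
$$\sqrt{n\rho}\le\|\mathbf w\|_2\le\|\widetilde{\mathbf x}\|_2\le\|\mathbf x\|_2\le\sqrt n .$$
With $\mathbf u_r=\widetilde{\mathbf x}/\|\widetilde{\mathbf x}\|_2$, the $r$-th gain equals $\pm\langle\mathbf u_r,\mathbf y^{(1)}\rangle^2$ plus a constant. There are two cases.

- If $j_r\notin A$, then $j_r\notin B_t\cup\{j_t\}$ for $t<r$, so $\mathbf u_t\perp\mathbf w$. Also $\langle\mathbf u_r,\mathbf w\rangle/\|\mathbf w\|_2=\|\mathbf w\|_2/\|\widetilde{\mathbf x}\|_2\ge\sqrt\rho$.
- If $j_r\in A$, then $j_r\in B_t\setminus\{j_t\}$ for $t<r$, so $\mathbf u_t\perp\mathbf x$. Also $\langle\mathbf u_r,\mathbf x\rangle/\|\mathbf x\|_2=\|\widetilde{\mathbf x}\|_2/\|\mathbf x\|_2\ge\sqrt\rho$.

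In both cases $\mathbf u_r$ is at distance at least $\sqrt\rho$ from the span of $\mathbf u_1,\dots,\mathbf u_{r-1}$. Given the earlier inner products, $\langle\mathbf u_r,\mathbf y^{(1)}\rangle$ is therefore Gaussian with variance at least $\rho\sigma^2$. Any set $\{z:z^2\in[a,a+\varepsilon]\}$ has measure at most $2\sqrt\varepsilon$. Hence the pattern is flat with probability at most $(\varepsilon/(\rho\sigma^2))^{q/2}=d^{-q}2^{-5q^2/2}$. With probability at least $1-2^{-q^2}$, no pattern is flat.

Any $2^q$ consecutive improving moves visit $2^q+1$ distinct sets, so they involve at least $q$ distinct features. The starting set and the first moves of the first $q$ such features form a pattern. These $2^q$ moves thus lower $Q$ by more than $\varepsilon$. The total decrease is at most $\Gamma$, so the length of the sequence is at most $2^q(1+\Gamma/\varepsilon)$, which is (3.1). ∎

## B PROOFS OF THE LOWER BOUNDS

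Throughout, $\nu=10^{-6}$ and $\varepsilon_0=10^{-4}$.

### B.1 NETWORKS AND PROGRAMS

Let $\Phi$ be a function on the subsets of a finite set of *variables*, and put
$$g_j(F)=\Phi(F\cup\{j\})-\Phi(F\setminus\{j\}).$$
The *ascent* of $\Phi$ is Algorithm 1 with $Q=-\Phi$. A variable is *in* if it belongs to $F$ and *out* otherwise. Its gain is $g_j$ when it is out and $-g_j$ when it is in.

A *network* consists of biases $h_j$, a symmetric matrix $\mathbf J$ of couplings with zero diagonal, and a distinguished set of variables called *readers*. Couplings that we do not mention are zero.

**Definition B.1.** $\Phi$ is *faithful* to a network if $|g_j(\emptyset)-h_j|\le\nu$ for every $j$, and
$$\Big|g_j(B)-g_j(A)-\sum_{i\in B\setminus A}J_{ij}\Big|\le\nu\sum_{i\in B\setminus A}\ \sum_{k\in A\cup\{j\}}|J_{ik}|\tag{B.1}$$
whenever $A\subseteq B$, $j\notin B$, and $B$ contains at most one reader.

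A *program* on $N$ bits is a list of sets $I_i\subseteq[N]\setminus\{i\}$ of size at most two, such that each index lies in at most two of them. A *sweep* runs through $i=1,\dots,N$. It sets bit $i$ to one if all bits in $I_i$ are zero, and to zero otherwise. Initially all bits are zero.

**Proposition B.2.** Given a rule, a program and an integer $K\ge1$, one can construct in time $\mathrm{poly}(N,K)$ a rational network with $O((N+K)P)$ variables, where $P=O(N+K\log(2N))$, such that the following hold.

(a) $|h_j|\le3$, $|J_{ij}|\le13$ and $-460\,\mathbf I\preceq-\mathbf J\preceq(460+P)\mathbf I$. Moreover $\sum_{i\in U}|J_{ij}|\le60$ for every $j$ and every set $U$ with at most two readers.

(b) The ascent of every faithful $\Phi$ makes at least $2^K$ moves. A designated variable is in at the end if and only if bit $N$ equals one after $2^K$ sweeps.

Sections B.2–B.4 prove this proposition.

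### B.2 THE CORE

The core consists of modules $k=0,\dots,K$ and cells $i=1,\dots,N$. Let $\Lambda=1000N$ and $w_k=\Lambda^{3k+1}$. Let $L_0=4N$, and $L_k=4$ for $k\ge1$.

- Module $k$ has *switches* $\mathsf s_{k,1},\dots,\mathsf s_{k,L_k}$. Their biases $\delta_{k,i}$ are $2^{-2},2^{-3},\dots$ in the lexicographic order of $(k,i)$.
- Each switch $\mathsf s_{k,i}$ has a *follower* $\mathsf f_{k,i}$, with bias $-\Lambda w_k$ and coupling $2\Lambda w_k$ to the switch.
- Module $k$ also has *lines*. A line is specified by a schedule $\omega(0),\dots,\omega(L_k)\in\{0,1\}$ with $\omega(L_k)=\omega(0)$. It has bias $(2\omega(0)-1)w_k$ and coupling $2(\omega(i)-\omega(i-1))w_k$ to $\mathsf f_{k,i}$.
- For $k\ge1$ there is one line $\mathsf p_k$, with schedule $(1,0,1,0,1)$. It has coupling $-\Lambda^2w_{k-1}$ to every switch of module $k-1$. We call module $k-1$ *blocked* when $\mathsf p_k$ is in. Module $K$ is never blocked.
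- Module $0$ has lines $\mathsf{clr}_i$ and $\mathsf{set}_i$ for $i\in[N]$. Their schedules equal one only at $4i-3$ and only at $4i-1$, respectively.
- Cell $i$ consists of $\mathsf x_i$ and $\mathsf x_i'$, each with bias $-1$, and with mutual coupling $10$. The variable $\mathsf x_i$ has coupling $2$ to $\mathsf{set}_i$, and coupling $-2$ to $\mathsf x_j'$ for each $j\in I_i$. The variable $\mathsf x'_i$ has coupling $-10$ to $\mathsf{clr}_i$.

There are $12N+9K$ variables, and each follower is coupled to exactly one line. Denote the biases above by $b_v$. Order the variables so that the switches come last. Call a set function on the core *accurate* if, for all $v$ and $S$,
$$\Big|g_v(S)-b_v-\sum_{u\in S}J_{uv}\Big|\le10^{-3}\Big(|b_v|+\sum_{u>v}|J_{uv}|+\sum_{u\in S}|J_{uv}|\Big).\tag{B.2}$$
For a switch, the sum over $u>v$ vanishes.

**Lemma B.3.** Under either rule, the ascent of an accurate function makes at least $2^K$ moves. It ends with $\mathsf x_N$ in if and only if bit $N$ equals one after $2^K$ sweeps.

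*Proof.* Write $\approx$ for equality up to a factor in $[0.95,1.05]$. Substituting the weights into (B.2) gives four facts.

1. A switch of module $k$ has $g\approx-\Lambda^2w_k$ if the module is blocked. Otherwise $g>0$, and $g\approx\delta_{k,i}$ if its follower is out.
2. A follower has $g\approx\Lambda w_k$ if its switch is in, and $g\approx-\Lambda w_k$ otherwise.
3. A line of module $k$ always has $|g|\le6w_k$. If exactly the first $i$ followers of the module are in, then $g\approx(2\omega(i)-1)w_k$.
4. For a cell variable, $g$ is within $0.05$ of the odd integer $b_v+\sum_{u\in S}J_{uv}$.

Say that a cell *holds* one if both its variables are in, and zero if both are out. While $\mathsf{clr}_i$ and $\mathsf{set}_i$ are out, cell $i$ keeps its value, since the integers in fact 4 are then at least $5$ or at most $-1$, respectively. If $\mathsf{clr}_i$ enters while the cell holds one, then $\mathsf x_i'$ and afterwards $\mathsf x_i$ become improving deletions. If $\mathsf{set}_i$ enters while the cell holds zero, then $\mathsf x_i$ and afterwards $\mathsf x_i'$ become improving additions exactly when all cells in $I_i$ hold zero.

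Module $k$ is *at position* $i$ if exactly its first $i$ switches and first $i$ followers are in, and its lines agree with $\omega(i)$. A state is *resting* if every module is at some position, blocked modules are at position $0$, and every cell holds a value and has no improving move. From $\emptyset$, the ascent first adds $\mathsf p_K,\dots,\mathsf p_1$. This gives a resting state.

In a resting state, the only improving moves add switches of unblocked modules, and their gains are below $0.3$. The ascent takes the least unblocked $k$ whose position $i$ is below $L_k$, and adds $\mathsf s_{k,i+1}$. By facts 2 and 3, it then adds $\mathsf f_{k,i+1}$ and flips the line coupled to it. There are three cases.

- If $k=0$, the cell concerned makes the moves described above, each with gain at least $0.95$.
- If $k\ge1$ and $\mathsf p_k$ has left, then module $k-1$ is now unblocked and at position $0$.
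- If $k\ge1$ and $\mathsf p_k$ has entered, then module $k-1$ was unblocked. By the minimality of $k$, it was at position $L_{k-1}$. Its switches now leave, and then its followers. All these gains exceed $6w_{k-1}$, so its lines do not move in the meantime. Since $\omega(0)=\omega(L_{k-1})$, the module ends at position $0$.

In each case we reach a resting state. Whenever an addition was made, no deletion was improving, so the description applies to both rules.

Thus a passage of module $k\ge1$ from position $0$ to position $L_k$ contains exactly two passages of module $k-1$. A passage of module $0$ performs one sweep on the cells. The ascent consists of one passage of module $K$, and so performs $2^K$ sweeps. ∎

Accuracy is preserved when the weights and the set function are multiplied by a common positive factor. From now on we rescale the core so that
$$\sum_v|b_v|+\sum_{u,v}|J_{uv}|=\varepsilon_0/100 .$$
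Let $b_{\min}=\min_v|b_v|>0$, and let $P$ be the least integer with $(3/4)^P\varepsilon_0\le\nu b_{\min}$. Then $P=O(N+K\log(2N))$.

### B.3 THE CONTROLLER

Give each core variable $v$ a *partner* $v'$. Core variables and partners are the *working variables*. In the full network they all have bias $-\varepsilon_0/3$, and the only couplings among them are those of the core. The numbers $b_v$ are now targets that the controller has to produce.

The controller is built from a list of *stages* $t=1,\dots,M$. A stage has one or two *branches*. Each branch has a *condition*, which is "true", "$u$ is in" or "$u$ is out" for a working variable $u$. It also has at most two *increments* $(u,\Delta)$, each consisting of a working variable and a small number.

There are *clocks* $\mathsf c_1,\dots,\mathsf c_{M+1}$. Each branch of stage $t$ has a reader $\mathsf e$, a *relay* $\mathsf l$, and a pair of *latches* $\mathsf a,\mathsf a'$ for each increment. The bias of $\mathsf c_1$ is $1$, and a reader with condition "$u$ is in" has bias $-3$. All other controller variables have bias $-1$. The integer couplings are as follows.

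| Pair | Coupling |
|---|---|
| $(\mathsf c_t,\mathsf e)$ and $(\mathsf e,\mathsf l)$ | $2$ |
| $(\mathsf e,u)$, if the condition is "$u$ is in" | $2$ |
| $(\mathsf e,u)$, if the condition is "$u$ is out" | $-2$ |
| $(\mathsf e,\mathsf a)$ and $(\mathsf a,\mathsf a')$ | $3$ |
| $(\mathsf l,\mathsf c_{t+1})$ | $13$ |
| $(\mathsf e,\mathsf c_{t+1})$ | $-11$ |
| the two relays of a stage | $-13$ |

There are also two kinds of small couplings. The latch $\mathsf a$ of an increment $(u,\Delta)$ has coupling $\Delta$ to $u$. Two readers $\mathsf e,\tilde{\mathsf e}$ that test the same $u$ have coupling $-J_{\mathsf eu}J_{\tilde{\mathsf e}u}/400=\pm0.01$. The latter serve only to control the spectrum of $\mathbf J$.

In Section B.4 the increments of each working variable will have total absolute value at most $81\varepsilon_0$. Let $\iota_j(F)$ be the part of $h_j+\sum_{i\in F}J_{ij}$ that comes from the controller biases and the table. If $F$ contains at most one reader, the remaining part is at most $0.01$ in absolute value. Faithfulness with $A=\emptyset$ then gives
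$$|g_j(F)-\iota_j(F)|\le0.01+61\nu\le0.02 .\tag{B.3}$$

We say that the ascent is *waiting at stage* $t\le M+1$ if the controller variables that are in are exactly $\mathsf c_1,\dots,\mathsf c_t$ and, for each earlier stage, the relay and latches of one branch. By (B.3), the first move adds $\mathsf c_1$, after which the ascent is waiting at stage $1$.

**Lemma B.4.** Let $\Phi$ be faithful, and let the ascent be waiting at stage $t$.

(a) The only improving controller moves add readers of stage $t$ whose conditions hold. Their gains are at least $0.98$. Working variables have gain at most $0.02$.

(b) Suppose that the condition of exactly one branch holds. Under Rule E, suppose also that no deletion is improving, and that no working variable is in except possibly the one tested by this branch. Then the branch is *executed*: the ascent proceeds to wait at stage $t+1$ with the latches of this branch in, and no working variable moves in the meantime.

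*Proof.* (a) We compute $\iota$ and use (B.3). Clocks that are in have $\iota\ge1$, and the others have $\iota=-1$. Relays that are in have $\iota=12$. The other relay of an earlier stage has $\iota=-1+13-13=-1$, and all remaining relays have $\iota=-1$. Latches have $\iota=2$ if in and $\iota=-1$ if out. Working variables have $\iota=0$.

For a reader of stage $r$, the bias, the clock $\mathsf c_r$ and the tested variable together contribute
$$-3+2\cdot\mathbf 1\{\mathsf c_r\text{ is in}\}+2\cdot\mathbf 1\{\text{the condition holds}\}.$$
For $r>t$ this gives $\iota\le-1$. For $r=t$ it gives $\iota=1$ if the condition holds, and $\iota=-1$ otherwise. For $r<t$ we have $\iota\le1+6+2-11=-2$.

(b) By (a), the reader $\mathsf e$ of the branch enters. While it is in, the variable that it tests has gain about $-2$, and other working variables have gain at most $0.02$. Under Rule E, no working variable is an improving deletion during this time.

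Each latch $\mathsf a$ of the branch now has $\iota=2$, and so does $\mathsf a'$ once $\mathsf a$ is in. The relay has $\iota=1$. So all latches enter, followed by the relay. Next $\mathsf c_{t+1}$ has $\iota=-1+13-11=1$ and enters. Now $\mathsf e$ has $\iota\le-2$, while readers of stage $t+1$ have $\iota\le1$, so $\mathsf e$ leaves. Throughout, the variables of the other branch have $\iota\le-1$, and all remaining controller variables keep the signs found in (a). ∎

The reader has left by the end of each stage, and this is what permits exponential precision. Let $A_u$ be the set of latches, of both kinds, that belong to increments of $u$ and are currently in. Call $\phi_u=g_u(A_u)$ the *level* of $u$. Applying (B.1) with $A=A_u$ and $B=A_u\cup\{\mathsf a,\mathsf a'\}$ shows that
$$\text{executing an increment }(u,\Delta)\text{ changes }\phi_u\text{ by }\Delta,\text{ up to an error of }\nu|\Delta|.\tag{B.4}$$

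Now let $F$ be a waiting state, and let $S$ be the set of core variables that are in. No reader is in, so the only couplings between $A_u\cup\{u\}$ and the rest of $F$ are the core couplings of $u$. Hence (B.1) with $A=A_u$ and $B=F\setminus\{u\}$ gives
$$\Big|g_u(F)-\phi_u-\sum_{v\in S}J_{uv}\Big|\le\nu\sum_{v\in S}|J_{uv}|.\tag{B.5}$$

### B.4 CANCELLING THE NOISE

We now give the list of stages. Put $\pi_v=|b_v|+2\sum_{u>v}|J_{uv}|$, where $u$ ranges over the core. The core variables are treated in order. The treatment of $v$ consists of $P$ *rounds*, at the scales $\varepsilon=(3/4)^r\varepsilon_0$ for $r=0,\dots,P-1$, followed by *parking*. "Add $(\Delta,\Delta')$" stands for the increments $(v,\Delta)$ and $(v',\Delta')$.

**A round for Rule S** performs the following test for $\kappa=1$ and then for $\kappa=-1$. Call $v'$ *ready* if it is out when $\kappa=1$, and if it is in when $\kappa=-1$.

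- S1. Condition "true": add $(-2\varepsilon,-2\kappa\varepsilon)$.
- S2. Condition "$v$ is out": no increment.
- S3. Condition "$v'$ is ready": add $(4\varepsilon,4\kappa\varepsilon)$.
- S4. Branch "$v$ is in": add $(-\frac94\varepsilon,-\frac74\kappa\varepsilon)$. Branch "$v'$ is not ready": add $(-\frac74\varepsilon,-\frac94\kappa\varepsilon)$.

**A round for Rule E** changes only the level of $v$.

- E1. Branches "$v$ is in" and "$v$ is out", each with increment $(v,2\varepsilon)$.
- E2. Condition "$v$ is in": increment $(v,-2\varepsilon)$.
- E3. Branch "$v$ is in": increment $(v,-\varepsilon/2)$. Branch "$v$ is out": increment $(v,\varepsilon/2)$.

**Parking** has three stages. The first has branches "$v$ is in" and "$v$ is out", each adding $(-\pi_v,-\pi_v)$. The other two have conditions "$v$ is out" and "$v'$ is out", and no increments.

After all treatments, the list ends with one *release* stage for each core variable $v$. It has condition "true" and increment $(v,\pi_v+b_v)$.

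Counting all branches, the increments of one working variable total at most $20\varepsilon$ in absolute value per round, plus $4\pi_v$. This is at most $81\varepsilon_0$ in all, as promised.

**Lemma B.5.** The ascent of a faithful $\Phi$ reaches a state in which it is waiting at stage $M+1$ and all working variables are out. In this state $\phi_{v'}<0$ and $|\phi_v-b_v|\le4\nu\pi_v$ for every core variable $v$.

*Proof.* We show by induction that the treatment of $v$ ends with all working variables out, $\phi_{v'}<0$, and $|\phi_v+\pi_v|\le2\nu\pi_v$.

During this treatment, no working variable other than $v,v'$ is improving in a waiting state. Indeed, an untreated variable has level at most $-\varepsilon_0/3+\nu$, and its coupling to $v$ is at most $\varepsilon_0/100$. A treated core variable $u$ has level at most $-(1-2\nu)\pi_u$, where $\pi_u>2|J_{uv}|$. Its partner has negative level and no core couplings. In all cases (B.5) gives $g<0$, so these variables stay out. Consequently $g_v=\phi_v$ and $g_{v'}=\phi_{v'}$ exactly in every waiting state of the treatment.

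*Rule S.* We claim that $|\phi_v|+|\phi_{v'}|\le\varepsilon$ at the start of the round of scale $\varepsilon$. Initially the sum is at most $2\varepsilon_0/3+2\nu\le\varepsilon_0$.

Consider a test that starts with $\alpha=\phi_v$ and $\beta=\kappa\phi_{v'}$, where $|\alpha|+|\beta|\le(1+18\nu)\varepsilon$. After S1, both $\phi_v$ and $\kappa\phi_{v'}$ are negative. So the move of $v$ is improving exactly when $v$ is in, and the move of $v'$ exactly when $v'$ is not ready. By Lemma B.4, stages S2 and S3 are executed, and afterwards $v$ is out and $v'$ is ready.

Neither condition of S4 holds now. By (B.4), the gains of $v$ and $v'$ are within $6\nu\varepsilon$ of $\alpha+2\varepsilon$ and $\beta+2\varepsilon$. Both are positive, so the variable with the larger gain moves, and the corresponding branch is executed. If $v$ moves, then $\alpha-\beta\ge-12\nu\varepsilon$, and the test ends with $(\phi_v,\kappa\phi_{v'})$ within $9\nu\varepsilon$ of $(\alpha-\varepsilon/4,\beta+\varepsilon/4)$ in each coordinate. The other case is symmetric.

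Thus the test changes $\phi_v+\kappa\phi_{v'}$ by at most $18\nu\varepsilon$, and it leaves $|\phi_v-\kappa\phi_{v'}|\le(\frac12+36\nu)\varepsilon$. Recall that
$$|\phi_v|+|\phi_{v'}|=\max\{|\phi_v+\phi_{v'}|,\,|\phi_v-\phi_{v'}|\}.$$
So the second test of the round also meets the assumption above, and after it $|\phi_v|+|\phi_{v'}|\le(\frac12+54\nu)\varepsilon\le\frac34\varepsilon$.

*Rule E.* Here $v'$ keeps a negative level and stays out. We claim that $|\phi_v|\le\varepsilon$ at the start of each round, which is true initially. Stage E1 is executed, possibly after a deletion of $v$, and it makes $\phi_v$ positive. Then $v$ enters if it is out, and E2 is executed. Now $v$ is in and $|\phi_v|\le(1+4\nu)\varepsilon$. Since deletions have priority, $v$ leaves before E3 is executed if and only if $\phi_v<0$. Hence after E3 we have $|\phi_v|\le(\frac12+5\nu)\varepsilon\le\frac34\varepsilon$.

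*Parking and release.* After $P$ rounds, $|\phi_v|\le\nu b_{\min}$ and $\phi_{v'}\le\nu b_{\min}$ under either rule. The first parking stage makes both levels negative, with $|\phi_v+\pi_v|\le2\nu\pi_v$. Each of $v,v'$ then leaves if it is in, and the other two stages are executed. This completes the induction.

The release stages are executed one after another, and no working variable moves during them. Since $|\pi_v+b_v|\le2\pi_v$, (B.4) gives $|\phi_v-b_v|\le4\nu\pi_v$. ∎

*Proof of Proposition B.2.* Let $F_0$ be the state in Lemma B.5. From then on, no controller variable or partner is ever improving. The ascent therefore continues as the ascent of $S\mapsto\Phi(F_0\cup S)$ on the core, starting from $S=\emptyset$. By Lemma B.5 and (B.5), this function satisfies (B.2) with $8\nu$ in place of $10^{-3}$. Lemma B.3 now proves (b).

There are $O(P)$ stages per core variable and at most 13 variables per stage, which gives the size. The bounds on entries and row sums follow from the table. The largest row sum is at most $52$ and belongs to a clock.

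For the spectrum, write $\mathbf J=\mathbf J'+\sum_u\mathbf J^u$, where $\mathbf J^u$ holds the couplings among a working variable $u$ and the readers that test it. These blocks are disjoint, and each contains at most $8P$ readers. All absolute row sums of $\mathbf J'$ are at most $60$, and hence so is its operator norm. Let $\mathbf z$ have entry $20$ at $u$ and entry $-J_{\mathsf eu}/20$ at each reader $\mathsf e$ of $u$. Then $-\mathbf J^u$ is $\mathbf z\mathbf z^\top$ with its diagonal removed. Its eigenvalues therefore lie between $-400$ and $\|\mathbf z\|_2^2\le400+P$. This proves (a). ∎

### B.5 FROM NETWORKS TO REGRESSION

Take a network on $[d]$ that satisfies Proposition B.2(a), and assume (3.2). Put
$$\mathbf G=\mathbf I-\eta\mathbf J,\qquad\tau=\lambda-m\sigma^2,\qquad\mu_j=1+\eta h_j,\qquad\boldsymbol\theta_i^*=\sqrt{\tau/(mn)}\;\mathbf G^{-1}\boldsymbol\mu .$$
The eigenvalues of $\mathbf G$ lie in $[1-460\eta,\,1+(460+P)\eta]$. Let $\mathbf X$ be any $n\times d$ matrix with $\mathbf X^\top\mathbf X=n\mathbf G$. Then $\|\mathbf X\boldsymbol\Theta^*\|_F^2=\tau\boldsymbol\mu^\top\mathbf G^{-1}\boldsymbol\mu\le2d\lambda$. Note also that $\tau\ge\max\{m\sigma^2,\lambda/2\}$.

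**Lemma B.6.** With probability at least $1-d^{-2}$, the function
$$\Phi(F)=\frac{R(\emptyset)-R(F)-\widehat\lambda|F|}{2\eta\tau}$$
is faithful for every $\widehat\lambda$ with $|\widehat\lambda-\lambda|\le\nu\eta\lambda/4$.

*Proof.* Let $\mathbf Z=\mathbf X^\top[\mathbf y^{(1)},\dots,\mathbf y^{(m)}]/\sqrt n$. Then $\mathbf Z=\sqrt{\tau/m}\,\boldsymbol\mu\mathbf 1^\top+\sigma\mathbf W$, where $\mathbf W$ has independent $N(0,\mathbf G)$ columns. Put $\mathbf H=(\mathbf Z\mathbf Z^\top-m\sigma^2\mathbf G)/\tau$. Since $R(\emptyset)-R(F)=\operatorname{tr}(\mathbf G_{FF}^{-1}(\mathbf Z\mathbf Z^\top)_{FF})$, we have
$$\Phi(F)=\frac{\operatorname{tr}(\mathbf G_{FF}^{-1}\mathbf H_{FF})-|F|}{2\eta}-\frac{\widehat\lambda-\lambda}{2\eta\tau}|F|.\tag{B.6}$$

In terms of the standard normal variables $\zeta_j=\sum_kW_{jk}/\sqrt m$,
$$H_{ij}-\mu_i\mu_j=\frac\sigma{\sqrt\tau}(\mu_i\zeta_j+\mu_j\zeta_i)+\frac{\sigma^2}\tau\sum_{k=1}^m(W_{ik}W_{jk}-G_{ij}).$$
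Let $x=\sigma^2(\log d)/\tau$, so that $x\le2\eta^2/C$. Apply the Gaussian tail bound, Bernstein's inequality and a union bound. With probability at least $1-d^{-2}$, all these differences are at most $C'(\sqrt x+\sqrt{xm\sigma^2/\tau}+x)$ in absolute value. For large $C$, this is at most $\nu\eta$. We work on this event, on which $|H_{ij}-1|\le7\eta$.

By (B.6),
$$|g_j(\emptyset)-h_j|\le\eta h_j^2/2+\nu/2+\nu/4\le\nu .$$

To prove (B.1), fix $A,B,j$ as in Definition B.1 and put $U=B\cup\{j\}$. This set has at most two readers, so the absolute row sums of $\mathbf J_{UU}$ are at most $60$. For $F\subseteq U$, the Neumann series therefore converges absolutely and gives a sum over walks:
$$\operatorname{tr}(\mathbf G_{FF}^{-1}\mathbf H_{FF})=\sum_{\ell\ge0}\eta^\ell\sum_{i_0,\dots,i_\ell\in F}J_{i_0i_1}\cdots J_{i_{\ell-1}i_\ell}H_{i_\ell i_0}.$$
In $g_j(B)-g_j(A)$ the terms proportional to $|F|$ cancel. The walks that remain are those in $U$ that visit both $j$ and $B\setminus A$. Each of them uses an edge between $B\setminus A$ and $A\cup\{j\}$. Let $\Omega$ be the total absolute weight of these edges, which is the double sum in (B.1).

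Walks of length one contribute $\sum_{i\in B\setminus A}J_{ij}H_{ij}$, which is within $7\eta\Omega$ of $\sum_{i\in B\setminus A}J_{ij}$. For $\ell\ge2$, choose the position of a crossing edge, then the edge and its orientation, and then extend the walk in both directions. This bounds the total absolute $\mathbf J$-weight of the remaining walks of length $\ell$ by $2\ell\,\Omega\,60^{\ell-1}$. As $|H_{ik}|\le2$, they contribute at most
$$2\Omega\sum_{\ell\ge2}\ell(60\eta)^{\ell-1}\le300\eta\Omega .$$
The total error is at most $307\eta\Omega\le\nu\Omega$. ∎

**Remark B.7.** Without noise, the controller is unnecessary. Take $\sigma=0$, let the network be the rescaled core with $N=1$, and put $\mu_j=\sqrt{1+2\eta b_j}$. Then $g_j(\emptyset)=b_j$ exactly, and the proof of (B.1) shows that $\Phi$ is accurate. Lemma B.3 gives $T\ge2^K$ with $d=9K+12$.

### B.6 PROOFS OF THE MAIN RESULTS

*Proof of Theorem 3.3.* Apply Proposition B.2 with $N=1$ and $I_1=\emptyset$. The network has at most $C'K^2$ variables, and $P=O(K)$. Take $K=\lfloor\sqrt{d/C'}\rfloor$. Pad the network to $d$ variables with uncoupled variables of bias $-1$, which never enter. Section B.5 gives properties 1 and 2. Algorithm 1 with penalty $\widehat\lambda$ is the ascent of the function in Lemma B.6, so Proposition B.2(b) gives property 3. ∎

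*Proof of Corollary 3.4.* The model of Theorem 3.3 belongs to the class, which gives the lower bound. Conversely, $m\le\lambda/\sigma^2\le2^{\sqrt d}$, so every model in the class has $\mathbb E\Gamma\le(4^{\sqrt d}+md)\sigma^2=2^{O(\sqrt d)}\sigma^2$. The upper bound follows from Markov's inequality and Theorem 3.2 with $s=d$. ∎

*Proof of Theorem 3.5.* Take a deterministic polynomial-space Turing machine that always halts, together with an input. Encode its configurations by $K$ bits, so that the initial configuration is all zeros and the last bit is one exactly in accepting configurations. Let halting configurations be their own successors.

The bitwise negation of the successor map has a polynomial-size circuit of NOR gates with fan-in and fan-out at most two, since signals can be copied by double negations. Form a program with one bit for each gate, in topological order, followed by the $K$ configuration bits. Each configuration bit is the negation of the corresponding output gate. A sweep then advances the machine by one step. Hence the machine accepts if and only if the last bit equals one after $2^K$ sweeps.

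Apply Proposition B.2 to this program, pad the network so that $d\ge10$, and apply Section B.5 with $\eta=10^{-9}$. With probability at least $1-d^{-2}\ge0.99$, the designated feature is selected if and only if the machine accepts.

It remains to make the model rational and of polynomial size. The $LDL^\top$ factorization writes $\mathbf G$ as a positive rational combination of matrices $\mathbf v\mathbf v^\top$ with rational $\mathbf v$, all of polynomial bit length. A positive rational $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, by the binary expansion of $ab$. So we can compute a rational $\mathbf X_0$ of polynomial size with $\mathbf X_0^\top\mathbf X_0=\mathbf G$.

Let $n$ be a perfect square of polynomial magnitude that exceeds the number of rows of $\mathbf X_0$ and satisfies $\log n\ge2C\eta^{-2}\log d$. Let $\mathbf X$ be $\sqrt n\,\mathbf X_0$ padded with zero rows. Define $\boldsymbol\theta^*$ using a value $\lambda$ for which $\sqrt{\lambda-1}$ is rational and $|\log n-\lambda|\le\nu\eta\lambda/4$. Then $\boldsymbol\theta^*$ is rational, and Lemma B.6 applies with $\widehat\lambda=\log n$. ∎

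*Proof of Corollary 3.6.* In Theorem 3.3, take $\eta=10^{-9}$ for the first two cases, and $\eta=c\delta/\sqrt d$ with a small $c$ for the third. Condition (3.2) holds if $C'$ is large.

The ratio of the full-model estimate to $\sigma^2$ is a chi-square variable with $m(n-d)$ degrees of freedom, divided by $m(n-d)$. If $n\ge2d$, then $m(n-d)\ge\lambda/\sigma^2$. In each case this exceeds any prescribed constant multiple of $\eta^{-2}\log d$, once $C'$ is large. The ratio is then within $c\eta$ of one with probability at least $1-d^{-2}$, and the last statement of Theorem 3.3 applies. ∎
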